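\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[algo2e,boxruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\co}{\overline{I}}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\title{Totally Unimodular Packing under Feasibility Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
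A linear function can be optimized over a convex body with a known inner ball by membership queries alone. For the integer points of a polytope this is false, even if the polytope is integral and closed downwards. We ask which integer programs remain solvable when all the constraints are hidden, and an oracle only answers whether an integer point is feasible. The common independence oracle for matroid intersection is an oracle of this kind.

We show that total unimodularity is enough. Every packing or covering integer program with an unknown totally unimodular $0/1$ matrix can be solved in polynomial time by feasibility queries, and in strongly polynomial time if the variables are binary. This holds although learning the feasible set takes exponentially many queries. We then determine all hereditary classes of $0/1$ matrices for which polynomially many queries suffice: they are the classes that omit the complement of some identity matrix. In particular, the query complexity is $n^{\Delta+\Theta(1)}$ for matrices with subdeterminants at most $\Delta$. Finally, we show that linear matroid parity needs exponentially many queries under the feasibility oracle.

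\bigskip
\noindent\textbf{Keywords:} Total unimodularity, Feasibility oracle, Common independence oracle, Query complexity, Matroid parity
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many tractable problems of combinatorial optimization owe their tractability to an integral polyhedron. The basic source of such polyhedra is the theorem of Hoffman and Kruskal~\cite{HK} on totally unimodular matrices. Already for matrices with entries $0$ and $1$, it covers bipartite $b$-matchings, stable sets in bipartite graphs, packings of intervals and of directed paths in oriented trees, and the intersection of two laminar matroids. The algorithms for these problems work with the constraints themselves: they read the graph, the tree, or the matrix.

B\'erczi, Kir\'aly, Yamaguchi and Yokoi~\cite{BKYY} asked how much of this access is really needed in the case of matroid intersection. They solved the weighted problem when only the sum of the two rank functions is available. For the minimum of the two rank functions, the unweighted problem was solved by B\'ar\'asz et al.~\cite{Barasz} and the weighted one by Oki~\cite{Oki}. The most austere model in~\cite{BKYY} is the \emph{common independence oracle}, which accepts or rejects a set without giving a reason. It was shown there to be sufficient for the unweighted problem if one matroid is a partition matroid with unit bounds, and for the weighted problem if one matroid is an elementary split matroid.

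Unlike the rank oracles, the common independence oracle makes sense for any integer program: it tells whether an integer point is feasible. We call it the \emph{feasibility oracle}. The results of~\cite{BKYY} thus point to a question that is not about matroids. \emph{Which structure in the constraints makes an integer program solvable without ever seeing them?}

In the continuous setting, convexity and a known inner ball are enough, by the equivalence of membership and optimization~\cite{GLS}. That theorem does not help here, since it needs answers at fractional points. Indeed, optimization over a general independence system takes exponentially many queries~\cite{HausmannKorte}. Positive results for hidden constraints typically use an oracle that says more than yes or no. For example, it may name a violated constraint~\cite{BCZ}, or return an ordered path of an abstract network~\cite{Matuschke}. For the covering analogue of our oracle, even testing whether the polyhedron is integral is exponentially hard~\cite{ACGT}.

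\paragraph{Our results}
We consider the packing problem
\begin{equation}\label{eq:packing}
\max\{\, w^\top x \mid Ax\le b,\ x\in\{0,1\}^n \,\},
\end{equation}
where $A$ is a $0/1$ matrix and $b$ is a nonnegative integer vector. The algorithm is given $n$, $w$, and the feasibility oracle. It does not know $A$, $b$, or the number of rows.

By the Hoffman--Kruskal theorem, total unimodularity is exactly the condition under which $\{\,x\ge0\mid Ax\le b\,\}$ is integral for every integral $b$. Our main result is that under this condition the constraints need not be known.

\begin{theorem}\label{thm:main}
If $A$ is totally unimodular, then \eqref{eq:packing} can be solved in strongly polynomial time in the feasibility oracle model. The algorithm is deterministic and makes $O(n^5)$ queries.
\end{theorem}

One cannot prove this by first learning the instance, as that may take $2^{\Omega(n)}$ queries (Theorem~\ref{thm:learn}). Cutting off each rejected point by the inequality of a minimal infeasible subset does not work either. Exponentially many such inequalities may be needed, and they destroy integrality. We show instead that from a rejected point one can recover an \emph{entire row} of $A$. This in turn requires solving optimization problems over the hidden system. The recursion stays polynomial because these problems involve only rows with a smaller right-hand side.

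Since the incidence matrix of two laminar families is totally unimodular~\cite{Edmonds}, Theorem~\ref{thm:main} includes the weighted intersection of two laminar matroids under the common independence oracle. The result also extends to general integer variables.

\begin{theorem}\label{thm:integer}
Let $A$ be an unknown totally unimodular $0/1$ matrix with $n$ columns, and let $b\ge0$ be an unknown integer vector. If $A$ has no zero column, then $\max\{\,w^\top x\mid Ax\le b,\ x\in\ZZ^n_{\ge0}\,\}$ can be solved with a number of feasibility queries and arithmetic operations polynomial in $n$ and $\log(2+\|b\|_\infty)$. The same holds for every feasible covering problem $\min\{\,w^\top x\mid Ax\ge b,\ x\in\ZZ^n_{\ge0}\,\}$ with $w\ge0$.
\end{theorem}

Beyond total unimodularity, \eqref{eq:packing} is NP-hard even when $A$ is given, so we separate the cost of information from the cost of computation. The number of queries turns out to be governed by a single family of matrices. Let $\co_s$ be the $s\times s$ matrix with zeros on the diagonal and ones elsewhere. A class of matrices is \emph{hereditary} if it is closed under deleting and permuting rows and columns.

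\begin{theorem}\label{thm:dichotomy}
Let $\cA$ be a hereditary class of $0/1$ matrices, and consider \eqref{eq:packing} with $A\in\cA$. If $\co_{t+1}\notin\cA$ for some $t\ge1$, then $O(n^{t+2})$ queries suffice deterministically. Otherwise, every randomized algorithm needs $\Omega(2^n/\sqrt n)$ queries.
\end{theorem}

For two natural hierarchies, this gives the exponent up to an additive constant.

\begin{theorem}\label{thm:exponent}
For fixed $\Delta\ge1$, the query complexity of \eqref{eq:packing} over the $0/1$ matrices whose subdeterminants are at most $\Delta$ in absolute value is $\Omega(n^{\Delta+1})$ and $O(n^{\Delta+3})$. For fixed $k\ge2$, the query complexity of the weighted intersection of $k$ laminar matroids under the common independence oracle is $\Omega(n^k)$ and $O(n^{k+2})$.
\end{theorem}

The upper bounds in Theorems~\ref{thm:dichotomy} and~\ref{thm:exponent} count queries only, and say nothing about the running time.

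The study in~\cite{BKYY} was motivated by matroid parity. This problem is exponentially hard for general matroids~\cite{Lovasz81,JK} and tractable for linearly represented ones~\cite{Lovasz81}. We show that under the feasibility oracle, which only tells whether a set of pairs is independent, linearity does not help.

\begin{theorem}\label{thm:parity}
Matroid parity with $n$ pairs needs $\Omega(3^{n/3})$ queries to the feasibility oracle, even for transversal matroids. The hard instances can be solved with $n$ queries to an oracle for the rank of a set of pairs.
\end{theorem}

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation and states the classical results that we use. Section~\ref{sec:limits} collects what the feasibility oracle cannot do, including Theorem~\ref{thm:parity}. Theorems~\ref{thm:main} and~\ref{thm:integer} are proved in Section~\ref{sec:tu}, and Theorems~\ref{thm:dichotomy} and~\ref{thm:exponent} in Section~\ref{sec:beyond}.

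\section{Preliminaries}
\label{sec:prelim}

We refer to~\cite{SchrijverLP} for polyhedra and to~\cite{SchrijverCO} for matroids. Let $E$ be a ground set of size $n$. We write $X+e$ and $X-e$ for $X\cup\{e\}$ and $X\setminus\{e\}$, and put $x(X)=\sum_{e\in X}x_e$. The incidence vector of $X$ is $\chi_X$.

\begin{definition}[Packing Systems]
A \textbf{packing system} is a family $\cR$ of nonempty subsets of $E$, called \textbf{rows}, together with a \textbf{bound} $b(R)\in\ZZ_{\ge0}$ for each row. Its matrix $A$ has the rows $\chi_R$ for $R\in\cR$. The family of \textbf{feasible sets} is
\[
\cF=\{\,X\subseteq E\mid |X\cap R|\le b(R)\text{ for all }R\in\cR\,\}.
\]
The \textbf{feasibility oracle} answers whether a given set belongs to $\cF$.
\end{definition}

This is just \eqref{eq:packing} in the language of sets. Zero rows can be ignored, and among equal rows we keep one with the smallest bound. If $\cR$ is laminar, then $\cF$ is the family of independent sets of a \textbf{laminar matroid}.

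A \textbf{circuit} is a minimal infeasible set, and a \textbf{loop} is an element that forms a circuit by itself. A circuit inside an infeasible set $X$ can be found with $|X|$ queries: scan the elements once, and delete each one whose deletion leaves the set infeasible. A circuit reveals the bound of a row and a part of its support.

\begin{lemma}\label{lem:circuit}
Every circuit $C$ is contained in a row $R$ with $b(R)=|C|-1$.
\end{lemma}
\begin{proof}
Take a row $R$ with $|C\cap R|>b(R)$. Any $b(R)+1$ elements of $C\cap R$ form an infeasible set. By minimality, this set is $C$.
\end{proof}

We say that a system \textbf{contains $\co_s$} if there are distinct elements $u_1,\dots,u_s$ and rows $R_1,\dots,R_s$ such that $u_i\in R_j$ exactly when $i\ne j$. A system containing $\co_s$ also contains $\co_{s'}$ for every $s'<s$.

A matrix is \textbf{totally unimodular} if all its subdeterminants are $0$ or $\pm1$. This property is preserved by taking submatrices, by repeating columns, and by adding rows of the form $\pm\chi_{\{e\}}$. As $|\det\co_s|=s-1$, a totally unimodular system does not contain $\co_3$. Thus no three elements are shattered by its rows, and the Sauer--Shelah lemma~\cite{Sauer,Shelah} gives
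\begin{equation}\label{eq:rows}
|\cR|\le 1+n+\tbinom n2.
\end{equation}

We use the following three results.

\begin{theorem}[Hoffman and Kruskal~\cite{HK}]\label{thm:HK}
If $M$ is totally unimodular and $d$ is integral, then every vertex of $\{\,x\mid Mx\le d\,\}$ is integral.
\end{theorem}

\begin{theorem}[Tardos~\cite{Tardos}]\label{thm:Tardos}
Linear programs whose constraint matrix has entries in $\{0,\pm1\}$ can be solved in strongly polynomial time.
\end{theorem}

In particular, we can find an integral optimum of a totally unimodular program over $[0,1]^E$ with integral right-hand side in strongly polynomial time. It suffices to fix the variables to $0$ or $1$ one by one while keeping the optimal value.

\begin{theorem}[Cook, Gerards, Schrijver and Tardos~\cite{CGST}; cf.~{\cite[Theorem~10.5]{SchrijverLP}}]\label{thm:sens}
Let $M$ be totally unimodular with $n$ columns, and suppose that both $\max\{\,w^\top x\mid Mx\le d\,\}$ and $\max\{\,w^\top x\mid Mx\le d'\,\}$ are finite. For every optimal solution $x$ of the first program, the second has an optimal solution $x'$ with $\|x-x'\|_\infty\le n\|d-d'\|_\infty$.
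\end{theorem}

\section{Limits of the Feasibility Oracle}
\label{sec:limits}

All our lower bounds hide a single set, in the manner of~\cite{HausmannKorte,Lovasz81,JK}. A randomized algorithm is required to succeed with probability at least $2/3$ on every instance.

\begin{lemma}\label{lem:hidden}
Let $\cB,\cH\subseteq2^E$. Suppose that a randomized algorithm makes at most $q$ queries and, for every $H\in\cH$, outputs $H$ with probability at least $2/3$ when given a membership oracle for $\cB\triangle\{H\}$. Then $q\ge\frac23|\cH|-1$.
\end{lemma}
\begin{proof}
Fix the random bits, and run the algorithm with the oracle for $\cB$, stopping it if it attempts more than $q$ queries. Its queries and its output name at most $q+1$ sets. For any other $H\in\cH$, the run on $\cB\triangle\{H\}$ is identical and does not output $H$. Hence the success probability for a uniformly random $H$ is at most $(q+1)/|\cH|$.
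\end{proof}

The lemma explains why we consider nonnegative matrices. For a nonempty set $H$ and an element $h\in H$, impose $x_e=0$ for $e\notin H$ and $x_e-x_h=0$ for $e\in H-h$. This system is totally unimodular, and its binary solutions are $0$ and $\chi_H$. Maximizing $x(E)$ over it thus takes $\Omega(2^n)$ queries.

Next we observe that the instances in Theorem~\ref{thm:main} cannot be learned.

\begin{theorem}\label{thm:learn}
Determining the feasible sets of a totally unimodular packing system takes $\Omega(2^{n/2})$ queries, even for the intersection of two partition matroids.
\end{theorem}
\begin{proof}
Split $E$ into $n/2\ge2$ pairs, and make each pair a row with bound $1$. Let $\cB$ be the resulting feasible family, and let $\cH$ consist of the $2^{n/2}$ sets with exactly one element from each pair. Adding a row $H\in\cH$ with bound $|H|-1$ gives the intersection of two partition matroids, whose feasible family is $\cB\setminus\{H\}$. Now apply Lemma~\ref{lem:hidden}.
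\end{proof}

The following instances show the role of $\co_t$.

\begin{lemma}\label{lem:lower}
Let $2\le t\le n$. For $H\subseteq E$ with $|H|=t$, consider the system with the rows $E-h$ for $h\in H$, each with bound $t-1$. Finding a largest feasible set in these systems takes at least $\frac23\binom nt-1$ queries. Their subdeterminants are at most $t-1$ in absolute value.
\end{lemma}
\begin{proof}
The set $H$ and all sets of size less than $t$ are feasible. If $X$ is feasible and $|X|\ge t$, then $|X-h|\le t-1$ for each $h\in H$. This forces $|X|=t$ and $H\subseteq X$. So $H$ is the only other feasible set, and Lemma~\ref{lem:hidden} applies.

Consider a nonsingular $s\times s$ submatrix. Its columns are distinct, and each has at most one zero. If no column is the all-one vector, then the submatrix is $\co_s$ up to permutations, and its determinant is $\pm(s-1)$. Otherwise, subtracting the all-one column from the others shows that the determinant is $\pm1$.
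\end{proof}

We close the section with matroid parity. Here the ground set of a matroid is partitioned into pairs, and a set of pairs is feasible if its union is independent. The goal is to find a largest feasible set.

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
Let $m,s\ge2$. There are $n=ms$ pairs $\{a_{ij},b_{ij}\}$, where $1\le i\le m$ and $1\le j\le s$, and we call $i$ the class of the pair. One unknown pair in each class is \emph{good}. We define a transversal matroid by a bipartite graph between these $2n$ elements and the vertices $p_1,\dots,p_m,q_1,\dots,q_m$:
\begin{itemize}
\item $a_{ij}$ is adjacent to $p_i$ only;
\item $b_{ij}$ is adjacent to $p_1,\dots,p_m$ and $q_1,\dots,q_{i-1}$, and also to $q_i$ if its pair is good.
\end{itemize}
A set is independent if it can be matched into these vertices.

Two pairs of the same class are never feasible together, as both need $p_i$. Let $Y$ contain at most one pair from each class and no pair from some class $h$. Match each $a_{ij}$ in $Y$ to $p_i$, each $b_{ij}$ with $i\ge2$ to $q_{i-1}$, and $b_{1j}$, if present, to $p_h$. This shows that $Y$ is feasible.

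Now let $Y$ contain exactly one pair from each class. The elements $a_{ij}$ use up all of $p_1,\dots,p_m$, so the elements $b_{ij}$ must be matched onto $q_1,\dots,q_m$. By downward induction on $i$, the vertex $q_i$ can only be matched to the element of class $i$. Hence $Y$ is feasible if and only if all its pairs are good.

The feasible family therefore consists of a family independent of the good pairs, together with one of $s^m$ sets of size $m$, which is the unique optimum. By Lemma~\ref{lem:hidden}, at least $\frac23s^m-1$ queries are needed. Taking $s=3$ gives the first statement.

With rank queries, we identify the good pairs for $i=m,m-1,\dots,1$. To test a pair of class $i$, take it together with all pairs of smaller classes and the good pairs of larger classes. If the tested pair is good, then the union has rank $2m$. Otherwise, only $m-i$ of its elements are adjacent to any of $q_i,\dots,q_m$, and the rank is smaller.
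\end{proof}

For fixed $m$, the same instances show that beating the ratio $1-1/m$ takes $\Omega(n^m)$ queries. For general matroids such a bound is known~\cite[Theorem~1.9]{HM}. Under the feasibility oracle, it holds already for linear matroids.

\section{Totally Unimodular Packing under Feasibility Oracle}
\label{sec:tu}

Let $(\cR,b)$ be an unknown totally unimodular packing system. We first delete all loops, using $n$ queries. What remains is again a totally unimodular system, and all its circuits have at least two elements.

We maintain a global list $\cK$ of rows together with their bounds, which is initially empty. It is essential that $\cK$ contains actual rows of $\cR$, and not merely valid inequalities. Then every linear program formed from $\cK$ has integral vertices, and the oracle can be asked about them.

\subsection{Searching for a Hidden Row}

Given a circuit $C$, put $k=|C|-1$. We grow $C$ into a row with bound $k$ by the sequential lifting of Padberg~\cite{Padberg}. That is, we keep a set $T\supseteq C$ with no feasible subset of size $k+1$, and we add a new element $e$ whenever this property survives. The procedure is described as Algorithm~\ref{alg:lift}.

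\begin{algorithm2e}[ht]
\caption{\textsc{RecoverRow}$[C]$}\label{alg:lift}
\Input{A circuit $C$.}
\Output{A row $T\supseteq C$ with bound $|C|-1$, which is added to $\cK$.}
\BlankLine
Set $k\gets|C|-1$ and $T\gets C$.

For each $e\in E\setminus C$ in turn, call \textsc{Extendable}$[T,e,k]$, and set $T\gets T+e$ if the answer is \emph{``Yes''}.

Add $T$ with bound $k$ to $\cK$.
\end{algorithm2e}

The difficulty lies in the test. Deciding whether $T+e$ has a feasible subset of size $k+1$ is an instance of the problem we are trying to solve. We show that the rows with bound less than $k$ are the only ones that must be known for it. The rows with bound exactly $k$, which include the one being sought, are dealt with by a single witness for each $u\in T$.

For $u\in T$, consider the linear program
\begin{equation}\label{eq:lp}
\begin{array}{ll}
\text{maximize} & x(T+e)\\[1mm]
\text{subject to} & x(R\cap(T+e))\le b(R)\quad\text{for all $R\in\cK$ with $b(R)<k$,}\\[1mm]
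& x_e=x_u=1,\quad x\in[0,1]^{T+e}.
\end{array}
\end{equation}
The test is given as Algorithm~\ref{alg:test}.

\begin{algorithm2e}[ht]
\caption{\textsc{Extendable}$[T,e,k]$}\label{alg:test}
\Input{An integer $k\ge1$, a subset $T$ of some (unknown) row with bound $k$, and an element $e\notin T$.}
\Output{\emph{``Yes''} if $T+e$ has no feasible subset of size $k+1$, and \emph{``No''} otherwise.}
\BlankLine
For each $u\in T$, do the following.
\begin{minipage}{0.9\textwidth}
\smallskip
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item Solve \eqref{eq:lp}. If it is infeasible or its optimal value is at most $k$, proceed to the next $u$.
\item Take an integral optimal solution, and a set $Y$ of $k+1$ elements of its support with $e,u\in Y$. If $Y$ is feasible, halt and return \emph{``No''}.
\item Find a circuit $C'\subseteq Y$. If $C'=Y$, proceed to the next $u$. Otherwise, call \textsc{RecoverRow}$[C']$ and go back to (i) with the same $u$.
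\end{enumerate}
\smallskip
\end{minipage}

Return \emph{``Yes''}.
\end{algorithm2e}

\subsection{Correctness of the Search}

We begin by showing that lifting, if the tests are answered correctly, ends with an actual row. For $D\subseteq E$, let $P_D\subseteq\RR^D$ be the convex hull of the incidence vectors of the feasible subsets of $D$. It is full-dimensional because there are no loops. By Theorem~\ref{thm:HK},
\begin{equation}\label{eq:PD}
P_D=\{\,x\in[0,1]^D\mid x(R\cap D)\le b(R)\text{ for all }R\in\cR\,\}.
\end{equation}
Every facet-defining inequality of $P_D$ is thus a positive multiple of an inequality in \eqref{eq:PD}. We use this in the following form.

\begin{lemma}\label{lem:facet}
Let $a^\top x\le k$ define a facet of $P_D$, and suppose that at least two entries of $a$ are equal to $1$. Then $a=\chi_{R\cap D}$ and $k=b(R)$ for some row $R$.
\end{lemma}
\begin{proof}
The inequality involves two variables, so it is not a multiple of $x_e\le1$ or $-x_e\le0$. It is therefore a positive multiple of $x(R\cap D)\le b(R)$ for some row $R$. The multiplier is $1$, as $a$ has an entry equal to $1$.
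\end{proof}

\begin{lemma}\label{lem:lift}
Suppose that the tests made so far in Step~2 of \textsc{RecoverRow}$[C]$ were answered correctly, and let $D$ consist of $C$ and the elements already processed. Then $x(T)\le k$ defines a facet of $P_D$. Consequently, $T=R\cap D$ for some row $R$ with $b(R)=k$.
\end{lemma}
\begin{proof}
Since $|T|\ge|C|\ge2$, the second statement follows from the first by Lemma~\ref{lem:facet}. We prove the first by induction on $|D|$.

Initially, $D=T=C$. The inequality is valid because $C$ is infeasible. It is tight for the $|C|$ feasible sets $C-c$ with $c\in C$, whose incidence vectors are linearly independent. So it defines a facet.

Suppose that the statement holds for $D$ and that $e$ is processed next. Define
\[
\alpha=k-\max\{\,|X\cap T|\mid X\in\cF,\ e\in X\subseteq D+e\,\},
\]
where the maximum exists because $e$ is not a loop. Then $x(T)+\alpha x_e\le k$ is valid for $P_{D+e}$. It is tight at $|D|$ affinely independent points with $x_e=0$, and at a maximizer in the definition of $\alpha$, which has $x_e=1$. Hence it defines a facet of $P_{D+e}$, and Lemma~\ref{lem:facet} gives $\alpha\in\{0,1\}$.

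Now $\alpha=0$ holds exactly when some feasible set consists of $e$ and $k$ elements of $T$. As $T$ itself has no feasible subset of size $k+1$, this happens exactly when $T+e$ has one. Thus the algorithm adds $e$ to $T$ if and only if $\alpha=1$, and the statement holds for $D+e$.
\end{proof}

The correctness of the test rests on the next two lemmas.

\begin{lemma}[Chain Lemma]\label{lem:chain}
Let $R$ be a row and let $e\notin R$. Then the sets $R'\cap R$, where $R'$ ranges over the rows containing $e$, form a chain.
\end{lemma}
\begin{proof}
Otherwise, there are rows $R_1,R_2$ containing $e$, and elements $u_1\in(R\cap R_2)\setminus R_1$ and $u_2\in(R\cap R_1)\setminus R_2$. The rows $R_1,R_2,R$ and the elements $u_1,u_2,e$ then form $\co_3$, which contradicts total unimodularity.
\end{proof}

\begin{lemma}\label{lem:witness}
Let $T$ be a subset of a row $R$ with $b(R)=k\ge1$, and let $e\notin T$. Suppose that every $u\in T$ satisfies at least one of the following conditions.
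\begin{enumerate}
\renewcommand{\labelenumi}{{\rm(\alph{enumi})}}
\item No feasible subset of $T+e$ of size $k+1$ contains both $e$ and $u$.
\item Some circuit of size $k+1$ contains both $e$ and $u$.
\end{enumerate}
Then $T+e$ has no feasible subset of size $k+1$.
\end{lemma}
\begin{proof}
Suppose to the contrary that $Z\subseteq T+e$ is feasible and $|Z|=k+1$. Since $Z\not\subseteq R$ while $T\subseteq R$, we have $e\in Z$ and $e\notin R$.

The set $Z-e$ is nonempty, and each $u\in Z-e$ violates (a). So it satisfies (b), and Lemma~\ref{lem:circuit} gives a row $R_u$ with bound $k$ that contains $e$ and $u$. By Lemma~\ref{lem:chain}, one of the sets $R_u\cap R$ for $u\in Z-e$ includes all the others. Let it be $R_v\cap R$. Then $R_v$ contains $e$ and every element of $Z-e$. Hence $|Z\cap R_v|=k+1>b(R_v)$, which contradicts the feasibility of $Z$.
\end{proof}

\begin{lemma}\label{lem:correct}
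Suppose that $\cK$ consists of rows of $\cR$ with their correct bounds. Then \textsc{RecoverRow}$[C]$ terminates, preserves this property, and adds to $\cK$ a row that includes $C$ and has bound $|C|-1$. All rows added by the calls nested in it have smaller bounds.
\end{lemma}
\begin{proof}
We use induction on $k=|C|-1$. Consider a call \textsc{Extendable}$[T,e,k]$, and assume that the previous tests of this run were answered correctly. By Lemma~\ref{lem:lift}, $T$ is a subset of a row with bound $k$, as required.

A nested call in Step~1(iii) has $|C'|\le k$, so the induction hypothesis applies to it. (For $k=1$ there is no such call, as there are no loops.) In particular, $\cK$ consists of actual rows throughout. Hence \eqref{eq:lp} is a totally unimodular program, and the integral solution needed in Step~1(ii) exists.

The nested call adds a row $R'\supseteq C'$ with $b(R')=|C'|-1<k$. The set $Y$ violates this row, but it satisfies all rows with bound less than $k$ that were listed before the call. Therefore $R'$ is new. As $\cR$ is finite, the test terminates.

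The answer \emph{``No''} comes with a feasible set $Y$ and is correct. Suppose that the answer is \emph{``Yes''}, and take any $u\in T$. If the algorithm left $u$ in Step~1(i), then condition (a) of Lemma~\ref{lem:witness} holds, because a set violating (a) would be a solution of \eqref{eq:lp} of value $k+1$. If it left $u$ in Step~1(iii), then the circuit $Y$ shows that (b) holds. So the answer is correct by Lemma~\ref{lem:witness}.

Thus all tests are answered correctly. Lemma~\ref{lem:lift} with $D=E$ shows that the final set $T$ is a row with bound $k$.
\end{proof}

\subsection{Packing Algorithm under Feasibility Oracle}

With \textsc{RecoverRow} at hand, we can run a cutting-plane method that visits integer points only. It is described as Algorithm~\ref{alg:main}.

\begin{algorithm2e}[ht]
\caption{\textsc{HiddenPacking}$[E,w]$}\label{alg:main}
\Input{A finite set $E$, a weight vector $w\in\RR^E$, and the feasibility oracle of a totally unimodular packing system on $E$.}
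\Output{A feasible set of maximum weight.}
\BlankLine
Delete all loops from $E$, and set $\cK\gets\emptyset$.

Find an integral optimal solution $\chi_X$ of $\max\{\,w^\top x\mid x\in[0,1]^E,\ x(R)\le b(R)\text{ for }R\in\cK\,\}$.

If $X$ is feasible, return $X$. Otherwise, find a circuit $C\subseteq X$, call \textsc{RecoverRow}$[C]$, and go back to Step~2.
\end{algorithm2e}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:correct}, $\cK$ always consists of actual rows. The program in Step~2 is therefore a totally unimodular relaxation of \eqref{eq:packing}, and a returned set is optimal.

We claim that every call of \textsc{RecoverRow}, at any depth of the recursion, adds a different row. Consider a call with a circuit $C$ of size $k+1$. This circuit was found in a set that satisfies all rows with bound $k$ listed at that time. So none of those rows includes $C$. The calls nested in the present one add only rows with smaller bounds. Hence the row added by the present call is not yet in $\cK$, and the claim follows. By \eqref{eq:rows}, there are $O(n^2)$ calls in total.

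Each call directly examines at most $n^2$ pairs $(e,u)$. Each linear program solved by the algorithm is the last one for its pair, or the last one in Step~2 of Algorithm~\ref{alg:main}, or it is followed by a new call of \textsc{RecoverRow}. Hence $O(n^4)$ linear programs are solved, each with $O(n^2)$ constraints, and each is followed by at most $n+1$ queries. This gives $O(n^5)$ queries, and the running time is strongly polynomial by Theorem~\ref{thm:Tardos}.
\end{proof}

Note that the dual of the last linear program certifies optimality in terms of actual constraints of the hidden system.

\subsection{General Integer Variables}

We now pass to large right-hand sides by proximity scaling, in the spirit of Hochbaum and Shanthikumar~\cite{HS}. The point is that the oracle of each scaled problem can be simulated by the given one.

\begin{proof}[Proof of Theorem~\ref{thm:integer}]
Consider the packing problem first. For $j\ge0$, put $b^j=\lfloor b/2^j\rfloor$ and
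\[
F_j=\{\,y\in\ZZ^n_{\ge0}\mid Ay\le b^j\,\}.
\]
A vector $y\in\ZZ^n_{\ge0}$ belongs to $F_j$ if and only if $2^jy\in F_0$, so one query decides membership in $F_j$. By trying $L=0,1,2,\dots$, we find the least $L$ such that $2^L\chi_{\{e\}}\notin F_0$ for every $e$. As $A$ has no zero column, $L=O(\log(2+\|b\|_\infty))$. We have $F_L=\{0\}$, so an optimal point of $F_L$ is known.

Suppose that $y$ is optimal in $F_{j+1}$. By Theorem~\ref{thm:HK}, it is also optimal for the linear relaxation. Hence $2y$ is optimal for the linear program with right-hand side $2b^{j+1}$. Every entry of $b^j-2b^{j+1}$ is $0$ or $1$. By Theorem~\ref{thm:sens}, the linear program with right-hand side $b^j$ has an optimal solution within $\ell_\infty$-distance $n$ of $2y$.

Let $z_e=\max\{2y_e-n,0\}$ for each $e$. The box $\{\,x\mid z_e\le x_e\le z_e+2n\text{ for all }e\,\}$ contains that solution. Applying Theorem~\ref{thm:HK} to the program restricted to the box, we see that the box contains an optimal point of $F_j$.

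To find it, write each $x_e-z_e$ as the sum of $2n$ binary variables of weight $w_e$. The matrix of the resulting problem is obtained from $A$ by repeating columns. Its right-hand side is $b^j-Az$, which is nonnegative because $z\le2y$. This is an instance of Theorem~\ref{thm:main} with $2n^2$ variables whose oracle we can simulate. After $L$ such steps we obtain an optimal point of $F_0$.

For the covering problem, let $\mathbf 1$ be the all-one vector. By doubling, we find the least power of two $U$ such that $U\mathbf1$ is feasible. Then $U\le2\max\{1,\|b\|_\infty\}$ and $\|b\|_\infty\le nU$. Lowering an entry larger than $nU$ to $nU$ preserves feasibility and does not increase the cost, so we may impose $x\le nU\mathbf1$. The substitution $y=nU\mathbf1-x$ turns the problem into maximizing $w^\top y$ subject to
\[
Ay\le nUA\mathbf1-b,\qquad y\le nU\mathbf1,\qquad y\in\ZZ^n_{\ge0}.
\]
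This is a totally unimodular packing problem without zero columns. Its right-hand side is nonnegative and at most $n^2U$, and its oracle can be simulated. The first part completes the proof.
\end{proof}

\section{Packing beyond Total Unimodularity}
\label{sec:beyond}

The absence of $\co_3$ was the key to the test in Section~\ref{sec:tu}. We now show that if the running time is disregarded, then the absence of any $\co_s$ is enough.

\subsection{Excluding the Complement of an Identity Matrix}

Fix $t\ge1$, and let $(\cR,b)$ be a packing system that does not contain $\co_{t+1}$. Loops are allowed here. We call a set \textbf{small} if it is nonempty and has at most $t$ elements. The next lemma is a form of conformality of hypergraphs (see~\cite{Berge}), applied to the rows with bound at most $k$.

\begin{lemma}\label{lem:conformal}
Let $S\subseteq E$ be nonempty and let $k\ge0$. If every small subset of $S$ lies in a row with bound at most $k$, then so does $S$.
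\end{lemma}
\begin{proof}
Otherwise, take a minimal nonempty set $Q\subseteq S$ that lies in no such row. Then $|Q|\ge t+1\ge2$. For each $u\in Q$, some row $R_u$ with bound at most $k$ includes $Q-u$, and $u\notin R_u$ by the choice of $Q$. These rows and elements form $\co_{|Q|}$, a contradiction.
\end{proof}

This allows us to record what the circuits tell us in a table of polynomial size. For each small set $Q$, let $\beta(Q)$ be the least value of $|C|-1$ over the circuits $C\supseteq Q$ found so far, or $\infty$ if there is none. We say that a nonempty set $S$ is \textbf{refuted} if $\beta(Q)\le|S|-1$ for every small $Q\subseteq S$. Algorithm~\ref{alg:table} avoids all refuted sets.

\begin{algorithm2e}[ht]
\caption{\textsc{PackingByTable}$[E,w,t]$}\label{alg:table}
\Input{A finite set $E$, a weight vector $w\in\RR^E$, and the feasibility oracle of a packing system on $E$ that does not contain $\co_{t+1}$.}
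\Output{A feasible set of maximum weight.}
\BlankLine
Set $\beta(Q)\gets\infty$ for every small set $Q$.

By exhaustive search, find a set $X$ of maximum weight that has no refuted subset.

If $X$ is feasible, return $X$. Otherwise, find a circuit $C\subseteq X$, set $\beta(Q)\gets\min\{\beta(Q),|C|-1\}$ for every small $Q\subseteq C$, and go back to Step~2.
\end{algorithm2e}

\begin{lemma}\label{lem:table}
\textsc{PackingByTable}$[E,w,t]$ returns an optimal feasible set after $O(n^{t+2})$ queries.
\end{lemma}
\begin{proof}
Let $S$ be refuted. By Lemma~\ref{lem:circuit}, every small subset of $S$ lies in a row with bound at most $|S|-1$. By Lemma~\ref{lem:conformal}, so does $S$, and hence $S$ is infeasible. Thus every feasible set is a candidate in Step~2, and a returned set is optimal.

The circuit $C$ found in Step~3 is a subset of $X$, so it is not refuted before the update. Hence the update decreases $\beta(Q)$ for some $Q$. There are $O(n^t)$ small sets, and each value $\beta(Q)\in\{0,\dots,n-1,\infty\}$ decreases at most $n$ times. Each iteration makes at most $n+1$ queries.
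\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
If $\co_{t+1}\notin\cA$, then no matrix in the hereditary class $\cA$ contains $\co_{t+1}$, and Lemma~\ref{lem:table} applies. Otherwise, $\cA$ contains $\co_n$ for every $n\ge2$. The matrices in Lemma~\ref{lem:lower} are obtained from $\co_n$ by deleting rows, so they belong to $\cA$. Taking $t=\lfloor n/2\rfloor$ there gives the lower bound.
\end{proof}

\subsection{Bounded Subdeterminants and Laminar Matroids}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
As $|\det\co_{\Delta+2}|=\Delta+1$, a matrix with subdeterminants at most $\Delta$ in absolute value does not contain $\co_{\Delta+2}$. Lemmas~\ref{lem:table} and~\ref{lem:lower} with $t=\Delta+1$ give the first statement.

The common independent sets of $k$ laminar matroids form a packing system whose rows come from $k$ laminar families. Suppose that it contains $\co_{k+1}$. Two of the $k+1$ rows belong to the same family. Neither includes the other, and they intersect because $k+1\ge3$. This contradicts laminarity, so Lemma~\ref{lem:table} applies with $t=k$. Conversely, each of the $k$ rows in Lemma~\ref{lem:lower} with $t=k$ defines a laminar matroid by itself, which gives the lower bound.
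\end{proof}

The cases $\Delta=1$ and $k=2$ show that $\Omega(n^2)$ queries are necessary in Theorem~\ref{thm:main}, even for the intersection of two partition matroids.

\section{Concluding Remarks}

We have shown that totally unimodular packing and covering programs can be solved in polynomial time from yes/no answers at integer points (Theorems~\ref{thm:main} and~\ref{thm:integer}). For hereditary classes of $0/1$ matrices, the matrices $\co_s$ are the only obstruction to a polynomial number of queries (Theorem~\ref{thm:dichotomy}).

Our results do not cover the intersection of two arbitrary matroids. Its rank inequalities may be exponentially many and may contain $\co_s$ for large $s$. A natural class that includes both matroid intersection and totally unimodular packing is given by box-total dual integrality. We were not able to decide the problem at this level of generality.

\begin{question}
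Can a linear function be optimized in polynomial time, in the feasibility oracle model, over every independence system whose polytope is box-totally dual integral?
\end{question}

Outside the totally unimodular case, our upper bounds are on the number of queries only. The algorithm of Section~\ref{sec:tu} identifies the rows because they are the facets, and this fails when the relaxation is not integral.

\begin{question}
For fixed $\Delta\ge2$, is \eqref{eq:packing} with a hidden $0/1$ matrix of subdeterminants at most $\Delta$ reducible in polynomial time to explicitly given integer programs with bounded subdeterminants?
\end{question}

\end{document}
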